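# Strongly Polynomial Optimization and Decomposition of Generalized Base Polytopes without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study polytopes in $\mathbb R^n$ with exponentially many inequalities, small integer coefficients and arbitrary right-hand sides. Submodular base polytopes are the classical example, and the strongly polynomial algorithms for them rely on submodularity. We show that this assumption can be dropped. Suppose the coefficients are at most $\Delta$ in absolute value and an oracle returns a *most violated* inequality. Then a randomized algorithm solves linear programs exactly, and decomposes any given point into at most $n+1$ extreme points, in expected $\mathrm{poly}(n,\Delta)$ arithmetic operations and oracle calls. This extends Tardos's theorem on linear programs with $0,\pm1$ matrices to implicitly given systems. It yields strongly polynomial algorithms for the configuration LP with demand queries and for Wasserstein barycenters in fixed dimension. We also show that three features of the theorem are necessary: deterministic algorithms need exponentially many calls, so do randomized algorithms with an ordinary separation oracle, and the dependence on $\Delta$ is at least linear.

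## 1. Introduction

Many algorithms maintain a fractional point of a polytope and must then act on one of its extreme points. In online learning over permutations, trees or subsets, for instance, the learner writes its current point as a convex combination of decisions and samples from it (Suehiro et al., 2012). The polytopes involved usually have exponentially many inequalities with coefficients $0$ and $\pm1$, so all their numerical data lie in the right-hand sides. One would like exact algorithms whose number of steps does not depend on those data.

**Related Works.** Yasutake et al. (2011), Suehiro et al. (2012) and Hoeksma et al. (2014) decompose points of the permutahedron, of cardinality-based base polytopes and of the single machine scheduling polytope in $O(n^2)$ steps. Saha (2020) treats these as *generalized submodular base polytopes* with partition-respecting and symmetry properties, and asks which structure makes a $\mathrm{poly}(n)$-step decomposition possible. Submodularity alone suffices, through combinatorial submodular minimization (Schrijver, 2000; Iwata et al., 2001). Line search in submodular polyhedra is also strongly polynomial (Nagano, 2007; Goemans et al., 2017).

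Without submodularity there are two kinds of general results. Tardos (1986) solves a linear program in a number of steps independent of the objective and the right-hand side, but needs the list of all rows. The ellipsoid method handles implicit rows (Grötschel et al., 1988), and Frank and Tardos (1987) remove its dependence on the objective, but its dependence on the right-hand side remains. Later exact oracle algorithms retain that dependence, through a condition number of the whole system (Dadush et al., 2022) or the bit complexity of the minimizers (Jiang, 2020). Rounding the right-hand sides in advance is not an option, since there are exponentially many and they are hidden behind the oracle.

This leaves the following question. *Do small coefficients and the ability to find a most violated inequality suffice for exact optimization and decomposition in $\mathrm{poly}(n)$ steps?* We show that the answer is yes for randomized algorithms and no for deterministic ones. To our knowledge, neither statement was known.

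**Contributions.**

1. **Exact optimization (Thm. 3).** Every linear program with coefficients in $\{-\Delta,\dots,\Delta\}$ and a most-violated-row oracle is solvable in expected $\mathrm{poly}(n,\Delta)$ steps, with a dual certificate.
2. **Exact decomposition (Thm. 4).** Every point of such a polytope can be decomposed within the same kind of bound. This covers the generalized base polytope of an *arbitrary* set function (Sec. 3).
3. **Decompositions that survive deletions (Thm. 10).** Our main tool samples polynomially many vectors whose convex hull contains a target. With constant probability, the surviving samples still contain it after further vectors are deleted, unless a bounded potential has dropped.
4. **Lower bounds (Thm. 16, 17).** Randomization, the choice of a most violated row, and a polynomial dependence on $\Delta$ are all necessary.

We use several known ideas: the isolation lemma and its quantitative form (Mulmuley et al., 1987; Beier and Vöcking, 2006), perturbed leaders (Kalai and Vempala, 2005), online gradient descent (Zinkevich, 2003), barycentric spanners (Awerbuch and Kleinberg, 2008), and solving a program on sampled rows (Clarkson, 1995). Spreading a solution so that it withstands deletions is also used in decremental matching (Bernstein et al., 2020; Jambulapati et al., 2022).

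**Organization.** Sec. 2 states the problem and Sec. 3 gives examples. Sec. 4 develops the sampler, Sec. 5 the main algorithm, and Sec. 6 the lower bounds. Sec. 7 concludes. Complete proofs are in the supplementary.

## 2. Preliminaries and Problem Statement

**Notations.** Let $[n]=\{1,\dots,n\}$, $m=n+1$ and $x(S)=\sum_{i\in S}x_i$. Coordinates of $\mathbb R^m$ are numbered $0,\dots,n$. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. We fix an integer $\Delta\ge1$ and write "poly" for a polynomial in $n$ and $\Delta$. A rational is *short* if its encoding length is poly. The number $H=m!\,\Delta^m$ bounds every minor of order at most $m$ with entries in $[-\Delta,\Delta]$.

**Definition 1 (Most-violated-row oracle)** *Consider a finite system $a_j\cdot x\le b_j$ with $a_j\in\{-\Delta,\dots,\Delta\}^n$ and $b_j\in\mathbb Q$. Given $x$, the oracle either reports that all rows hold, or returns a violated row $(a_j,b_j)$ maximizing $a_j\cdot x-b_j$. Ties are broken arbitrarily.*

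**Definition 2 (Steps)** *A step is an arithmetic operation, a comparison, a coin flip or an oracle call. We require all numbers computed to have encoding length polynomial in the stated step bound and the largest encoding length of an input number, including the $b_j$. For fixed $\Delta$, a bound of poly steps thus means strongly polynomial time.*

We use four published results.

- **(T1)** Given $c\in\mathbb Q^n$ and an integer $L$, one can find in $\mathrm{poly}(n,\log L)$ steps an integer vector $\bar c$, of encoding length $\mathrm{poly}(n,\log L)$, such that $\operatorname{sign}(\bar c\cdot y)=\operatorname{sign}(c\cdot y)$ for all integer $y$ with $\|y\|_1\le L$ (Frank and Tardos, 1987).
- **(T2)** An optimal basic solution of an explicit linear program can be found in a number of steps polynomial in the encoding length of its matrix (Tardos, 1986).
- **(T3)** Given a separation oracle for a nonempty polytope defined by short inequalities, a vertex maximizing a short linear objective can be found in poly time (Grötschel et al., 1988, Ch. 6).
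- **(T4)** Given an oracle that evaluates a convex function to any requested precision, the function can be minimized over a box to additive error $2^{-L}$ in oracle time polynomial in $L$ and the encoding length of the box (Grötschel et al., 1988, Thm. 4.3.13).

### 2.1. Problem Statement

We are given the oracle and a rational $M>0$. Let

$$P=\{x\in[-M,M]^n:\ a_j\cdot x\le b_j\ \text{ for all } j\}.$$

The tasks are to maximize a given objective $c\in\mathbb Q^n$ over $P$, and to write a given rational $x\in P$ as a convex combination of extreme points.

**Theorem 3 (Optimization)** *A randomized algorithm solves $\max\{c\cdot x:x\in P\}$ in expected $\mathrm{poly}(n,\Delta)$ steps. It returns an optimal extreme point with an optimal dual solution supported on at most $n+1$ rows, or a Farkas certificate that $P$ is empty. Its answer is always correct.*

**Theorem 4 (Decomposition)** *Given $x\in P$, a randomized algorithm finds affinely independent extreme points $x^1,\dots,x^k$ of $P$ and a probability vector $\gamma$ with $x=\sum_i\gamma_ix^i$, in expected $\mathrm{poly}(n,\Delta)$ steps.*

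**Remark 1** The size of $M$ does not affect the number of steps. Suppose the program without the box has an optimum and we know a bound $\beta\ge\max_j|b_j|$. By Cramer's rule, some optimum has norm $\|x\|_\infty\le nH\beta$. With $M=nH\beta+1$, complementary slackness gives the box rows zero multipliers, so we solve the original program and its dual.

## 3. Generalized Base Polytopes

**Definition 5 (Generalized base polytope)** *For any $f:2^{[n]}\to\mathbb Q$ with $f(\emptyset)=0$ and any $w\in(\mathbb Q\setminus\{0\})^n$, let*

$$B(f,w)=\Big\{x:\ \sum_{i\in S}w_ix_i\le f(S)\ \ \forall S\subseteq[n],\quad \sum_{i\in[n]}w_ix_i=f([n])\Big\}.$$

This is the definition of Saha (2020) with submodularity removed. In the variables $y_i=w_ix_i$ we have $\Delta=1$ and $f([n])-f([n]\setminus\{i\})\le y_i\le f(\{i\})$. Hence Thm. 3 and 4 give the following.

**Corollary 6** *Suppose one can evaluate $f$, and find a set maximizing $y(S)-f(S)$ for any given $y$. Then linear optimization over $B(f,w)$, and decomposition of any of its points into at most $n$ extreme points, take expected $\mathrm{poly}(n)$ steps.*

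Other implicit programs fit the same model.

**Example 1 (Configuration LP)** Let $k$ bidders have monotone valuations $v_i$ on $n$ items, with $v_i(\emptyset)=0$. The dual of the fractional welfare problem is

$$\min\Big\{\sum_iu_i+p([n]):\ u_i+p(S)\ge v_i(S)\ \ \forall i,S,\quad u,p\ge0\Big\}.$$

A most violated row is found with one demand query and one value query per bidder. Negatively priced items are priced at zero in the query and then added to the answer. Remark 1 applies with $\beta=\max_iv_i([n])$. We obtain an optimal fractional allocation and optimal prices in expected $\mathrm{poly}(n,k)$ steps. The standard algorithm (Nisan and Segal, 2006; Blumrosen and Nisan, 2009) also depends on the precision of the valuations.

**Example 2 (Wasserstein barycenters)** A barycenter of $k$ measures, each supported on $n$ points of $\mathbb Q^d$, is obtained from a multimarginal transport program. Its dual has $nk$ variables and $n^k$ rows with $0/1$ coefficients. The right-hand sides are at most the squared diameter of the points. Altschuler and Boix-Adserà (2021) find a most violated row by enumerating the cells of an arrangement of $O(kn^2)$ hyperplanes in $\mathbb R^d$. For fixed $d$, they deduce a bound polynomial in $n$, $k$ and the input precision. With their oracle, Thm. 3 gives expected $\mathrm{poly}(n,k)$ steps.

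## 4. Sampling a Decomposition that Survives Deletions

At an optimal solution, the slacks of the rows may take exponentially many orders of magnitude. As we approximate the optimum more closely, rows are recognized as slack and drop out. An algorithm that must recompute its dual solution at each such event can take exponentially long. We therefore look for a dual solution whose rows drop out late.

Let $U=\{1\}\times\{-\Delta,\dots,\Delta\}^n$. Fix a short vector $z\in\operatorname{conv}U$ that is *generic*, meaning that it is not spanned by fewer than $m$ vectors of $U$. Call $E\subseteq U$ *admissible* if $z\in\operatorname{conv}E$. In this section $E$ is accessed only through *linear queries*, each of which maximizes an integer linear function over $E$.

### 4.1. Balanced Frames

Some vectors may be needed in a decomposition of $z$ although their weights are exponentially small. A projective change of coordinates makes them visible to sampling.

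**Definition 7 (Frame)** *For admissible $E$, let $D(E)=\{v:\ v\cdot z=1,\ v\cdot a\ge0\ \forall a\in E\}$. A frame for $E$ is an invertible $m\times m$ matrix $V$ with rows in $D(E)$. It is balanced for $E$ if every $v\in D(E)$ is a combination of its rows with coefficients in $[-2,2]$.*

A frame satisfies $Vz=\mathbf 1$, and it remains a frame for every admissible subset of $E$. For $a\in E$ put

$$u(a)=\mathbf 1\cdot Va>0,\qquad \hat a=Va/u(a).$$

Each $\hat a$ is a probability vector.

Let $V_0$ have the rows $e_0$ and $(2\Delta e_0+e_i)/(2\Delta+z_i)$ for $i\in[n]$. This is a frame for $U$. The routine **Balance** repeats the following operation while possible: find a vertex of $D(E)$ whose coefficient on some row of $V$ exceeds $2$ in absolute value, and replace that row by it. All frames below arise from $V_0$ by such replacements.

**Lemma 8 (Few changes of frame)** *All these frames are short, and Balance returns a balanced frame in poly time. Over any sequence of calls on decreasing admissible sets, the total number of replacements is at most some $\Lambda=\mathrm{poly}$.*

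In particular there is an integer $K=\mathrm{poly}$ such that $2^{-K}\le u(a)\le2^K$ always holds.

### 4.2. Algorithm for Sampling

Let $\xi$ be uniform in the cube $\tfrac32e_0+[-\frac1{4m\Delta},\frac1{4m\Delta}]^m$, and define

$$r_\xi(a)=\max_{k\in\mathbb Z}\Big(k-2^k\,\frac{\xi\cdot a}{u(a)}\Big).$$

This is a piecewise linear version of $\log_2u(a)-\log_2(\xi\cdot a)$. Its random part has the same magnitude for every $a$, however large or small $u(a)$ is. At the same time, each of its pieces is a ratio of linear forms, so it can be optimized by linear queries.

Set

$$R=2K+3,\quad C=512m^2\Delta^4,\quad \varepsilon=\frac1{30m^3},\quad \delta=\frac{\varepsilon^2}{5C},\quad T=\Big\lceil\frac{50m^3R^2}{\delta^2}\Big\rceil.$$

**Lemma 9 (Isolation)** *The values $r_\xi(a)$ lie in the interval $[-K-3,K]$, of length $R$. For any fixed $h:E\to\mathbb R$ and $\gamma>0$, the probability that two distinct vectors of $E$ come within $\gamma$ of the maximum of $h+r_\xi$ is at most $C\gamma$.*

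For $i=0,\dots,n$, define targets and scores by

$$d_i=\frac{\mathbf 1+e_i/4}{m+1/4},\qquad \sigma_i(q,\xi,a)=q\cdot(\hat a-d_i)+r_\xi(a).$$

---

**Algorithm 1** Sample

**input:** a frame $V$ for $E$

**for** $i=0,\dots,n$: set $q_1=0$, and **for** $t=1,\dots,T$:

1. Draw a fresh $\xi_t$.
2. Find $a_t\in E$ maximizing $\sigma_i(q_t,\xi_t,\cdot)$ to within $\delta$.
3. Set $q_{t+1}=q_t-\delta(\hat a_t-d_i)$.

**output:** the set $X$ of all vectors $a_t$ found

---

For a fixed frame, define the potential

$$\Phi_i(E)=\inf_{q\in\mathbb R^m}\ \mathbb E_\xi\max_{a\in E}\sigma_i(q,\xi,a),\qquad \Phi(E)=\sum_{i=0}^n\Phi_i(E).$$

Each $\Phi_i$ is monotone under inclusion and may equal $-\infty$. The algorithm never computes it.

**Theorem 10 (Stability under deletions)** *Algorithm 1 runs in poly time. Let $E^-\subseteq E^+$ be fixed admissible sets, and let $V$ be balanced for $E^+$. Then $\Phi(E^+)\in[-m(K+3),mK]$.*

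*Suppose also that $\Phi(E^-)\ge\Phi(E^+)-\delta$, and that every $a_t$ lies in $E^+$ and satisfies*

$$\sigma_i(q_t,\xi_t,a_t)\ge\max_{a\in E^-}\sigma_i(q_t,\xi_t,a)-\delta. \tag{1}$$

*Then $z\in\operatorname{conv}(X\cap E^-)$ with probability at least $1/2$.*

**Proof (sketch):** Let $q^\circ$ attain $\Phi_i(E^+)$. A regret bound shows that most $a_t$ nearly maximize $\sigma_i(q^\circ,\xi_t,\cdot)$ over $E^+$. So does the best vector of $E^-$, because the two potentials are close. By isolation these vectors usually coincide. Thus the samples in $E^-$ approximate every $d_i$, and the $d_i$ surround the ray through $Vz$. See Appendix A. ■

## 5. Exact Optimization and Decomposition into Few Extreme Points

### 5.1. Bases and Slack Levels

Add the box rows and the row $0\cdot x\le0$ to the system, and put

$$F(x)=\max_j\,(a_j\cdot x-b_j).$$

Then $F\ge0$ and $P=\{x:F(x)=0\}$. One oracle call, together with the added rows, gives $F(x)$ and a row attaining it. The *lift* of row $j$ is $\bar a_j=(1,a_j)\in U$.

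Take $\bar c$ from (T1) with $L=nH$, let $\omega=1/(4nH(\|\bar c\|_\infty+1))$, and set

$$c'=\omega\bar c+\sum_{i=1}^n\omega^{i+1}e_i,\qquad z=(1,c'),\qquad G(x)=F(x)-c'\cdot x.$$

**Definition 11 (Basis)** *A basis is a set $B$ of $m$ rows with linearly independent lifts such that $z=\sum_{j\in B}\lambda_j\bar a_j$ with all $\lambda_j>0$. Let $(x_B,t_B)$ solve $a_j\cdot x-t=b_j$ for $j\in B$. The value of $B$ is $\operatorname{val}(B)=-\sum_j\lambda_jb_j$, and its violation is $\nu_B=F(x_B)-t_B\ge0$.*

**Lemma 12 (Reduction to bases)** *The vector $z$ is short and generic, and the added rows contain a basis. From a basis with $\nu_B=0$, the output required in Thm. 3 can be computed in poly steps.*

By linear programming duality,

$$\min G=\max\Big\{-\sum_j\lambda_jb_j:\ \sum_j\lambda_j\bar a_j=z,\ \lambda\ge0\Big\}. \tag{2}$$

Since $z$ is generic, every basic feasible solution of (2) is a basis. Fix an optimal one $B^*$. By complementary slackness, $x^*=x_{B^*}$ is the unique minimizer of $G$. Define

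$$s_j=F(x^*)-(a_j\cdot x^*-b_j)\ge0,\qquad E(\tau)=\{\bar a_j:\ s_j\le\tau\}\quad(\tau\ge0).$$

The sets $E(\tau)$ are nested and depend only on the instance. They contain the lifts of $B^*$, so they are admissible. For any feasible $\lambda$ in (2), the distance from the optimal value is $\sum_j\lambda_js_j$. For a basis we call this $\operatorname{gap}(B)$.

**Lemma 13 (Approximating the optimum)** *There is a known integer $\kappa=2^{\mathrm{poly}}$ such that every basis satisfies*

$$\operatorname{gap}(B)\le\nu_B\le\kappa\operatorname{gap}(B).$$

*If $\nu_B>0$, a point $\bar x$ with $\|\bar x-x^*\|_\infty\le2^{-L}\nu_B$ can be found in $\mathrm{poly}(n,\Delta,L)$ steps.*

**Lemma 14 (Running at a level)** *There is a known integer $\Gamma=2^{\mathrm{poly}}$, $\Gamma>1$, with the following property. Suppose we are given $\rho>0$, a frame for $E(\rho)$, and $\bar x$ with $\|\bar x-x^*\|_\infty\le\rho/(n\Delta\Gamma)$. Then we can run Balance or Sample so that all its linear queries are answered correctly for a single set $E'$ with*

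$$E(\rho/\Gamma)\subseteq E'\subseteq E(\rho).$$

*The set $E'$ may depend on the run. Each query costs one evaluation of $F$, and each answer is the lift of a row returned by such an evaluation.*

We call this running the routine *at level $\rho$*.

### 5.2. Algorithm for Optimization

---

**Algorithm 2** Exact optimization

**init:** a basis $B$ among the added rows, $V=V_0$, $\rho=\infty$

**While** $\nu_B>0$:

1. Set $\rho\leftarrow\min\{\rho/\Gamma^2,\ \nu_B/\kappa\}$.
2. Find $\bar x$ with $\|\bar x-x^*\|_\infty\le\rho/(n\Delta\Gamma^2)$.
3. Update $V$ by running Balance at level $\rho$.
4. Run Sample at level $\rho/\Gamma$.
5. Solve (2) over the rows of $B$ and the sampled rows, using (T2). Let $B$ be the resulting basis.

**output:** $B$

---

**Theorem 15 (Number of rounds of Algorithm 2)** *The expected number of rounds is at most $(\Lambda+1)(2mR/\delta+3)$.*

**Proof (sketch):** Let $\tau$ be the lowest level at which the potential is still within $\delta$ of its current value. Either Step 1 moves below $\tau$ anyway, or Thm. 10 gives, with probability at least $1/2$, a basis of gap at most $\tau$. In the latter case the algorithm stops or jumps below $\tau$, however small $\tau$ is. For a fixed frame the potential can drop by $\delta$ only polynomially often. See Appendix B, which also deduces Thm. 3. ■

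### 5.3. Decomposition and Sampling

Thm. 3 gives exact line searches along short integer directions. To prove Thm. 4, we move a point both ways along such a direction, keeping its known tight rows tight. Each endpoint gains one independent tight row. We repeat this $n$ times and apply Carathéodory reduction after each stage. The resulting distribution has at most $n+1$ atoms, so sampling from it needs no further oracle calls.

## 6. Lower Bounds

The following bounds count oracle calls only and allow unlimited computation.

**Theorem 16 (Randomization is necessary)** *With $\Delta=1$ and $n+1$ variables, every deterministic algorithm that finds the optimal value needs at least $2^{n-1}$ calls to a most-violated-row oracle on some instance.*

**Theorem 17 (The other hypotheses are necessary)** *In each of the following settings there is a distribution of instances on which any algorithm making fewer than $N$ calls finds the optimal value with probability at most $1/4$.*

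*(a) One variable, a most-violated-row oracle, and $N=\Delta$.*

*(b) $n+1$ variables, $\Delta=1$, an oracle returning some violated row, and $N=2^n$.*

Part (a) separates implicit systems from explicit ones, for which Tardos's bound is polynomial in $\log\Delta$ and the number of rows.

## 7. Conclusion and Future Works

Exact optimization and decomposition in $\mathrm{poly}(n)$ steps require neither submodularity nor symmetry. Small integer normals and a most-violated-row oracle suffice, provided the algorithm is randomized.

**Future Works.** Our polynomial has high degree, and we have not tried to lower it or to make the algorithm practical. The true query complexity remains to be determined. The method also does not cover nonlinear objectives, such as the projections used in online learning. Explicit side constraints can be added (Lemma 18), but the step bound then depends on the length of their coefficients.

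---

# Supplementary

## Appendix A. Supplement to Section 4

By Cramer's rule and genericity, there is a known integer $\kappa_0=2^{\mathrm{poly}}$ such that any $m$ independent vectors of $U$ satisfy two bounds:

- The matrix with these rows has an inverse of $\ell_\infty$ operator norm at most $\kappa_0$.
- Every coefficient of $z$ in these vectors has absolute value at least $1/\kappa_0$.

An admissible $E$ contains $m$ independent vectors in which $z$ has positive coefficients. In particular, $z$ is interior to $\operatorname{cone}E$.

**Proof of Lemma 8.** For $v\in D(E)$, the equation $v\cdot z=1$ gives $0\le v\cdot a\le\kappa_0$ for each of these $m$ vectors. Hence $\|v\|_\infty\le\kappa_0^2$.

Thus $D(E)$ is a polytope defined by short inequalities. It contains $e_0$, and its vertices are short. One linear query separates over it. By (T3), we can maximize and minimize the coefficient on each row of $V$ over $D(E)$. This finds a replacement or shows that $V$ is balanced.

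A replacement more than doubles $|\det V|$. Initially $|\det V_0|\ge(3\Delta)^{-n}$, and always $|\det V|\le m!\,\kappa_0^{2m}$. This bounds the total number of replacements by a poly. ■

**Proof of Lemma 9.** Write $\beta=1/(4m\Delta)$. On the larger cube $\frac32e_0+[-2\beta,2\beta]^m$ we have $\xi\cdot a\in[1,2]$.

Let $k$ attain $r_\xi(a)$, and put $\theta=2^k/u(a)$. Comparing $k$ with $k\pm1$ gives $1\le\theta\,\xi\cdot a\le2$. Therefore

$$\tfrac12\le\theta\le2,\qquad |k|\le K+1,\qquad -K-3\le r_\xi(a)\le K. \tag{3}$$

The function $\psi(\xi)=\max_a(h(a)+r_\xi(a))$ is a maximum of affine functions, and its active pieces have gradients $-\theta a$. So it is convex, and it is $2\Delta$-Lipschitz in each coordinate on the larger cube.

We may assume $C\gamma<1$, so that $t=8\Delta\gamma\le\beta$. Define

$$Y_i=\psi(\xi+te_i)+\psi(\xi-te_i)-2\psi(\xi)\ge0.$$

Fix the other coordinates, and let $\xi_i$ range over its interval $[l,l+2\beta]$. Write $\chi(s)=\psi(s)-\psi(s-t)$, so that $|\chi|\le2\Delta t$. The average of $Y_i$ over this interval is

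$$\frac1{2\beta}\Big(\int_{l+2\beta}^{l+2\beta+t}\chi-\int_l^{l+t}\chi\Big)\le\frac{2\Delta t^2}{\beta}.$$

Consequently $\mathbb E\sum_iY_i\le C\gamma^2$.

Suppose that $a$ attains $\psi(\xi)$ and that $a'\ne a$ is within $\gamma$ of it. Let $-\theta a$ and $-\theta'a'$ be the gradients of pieces attaining $r_\xi(a)$ and $r_\xi(a')$. We claim that they differ by at least $1/(4\Delta)$ in some coordinate. If $|\theta-\theta'|\ge1/(4\Delta)$, take coordinate $0$. Otherwise take $i$ with $a_i\ne a_i'$. Then

$$|\theta a_i-\theta'a_i'|\ge\theta|a_i-a_i'|-|\theta-\theta'|\,|a_i'|\ge\tfrac14.$$

In this coordinate, use the piece of larger slope at $\xi+te_i$ and the other piece at $\xi-te_i$. This gives $Y_i\ge t/(4\Delta)-\gamma=\gamma$. Markov's inequality completes the proof. ■

**Proof of Theorem 10.**

*Implementation.* By (3), only $2K+3$ values of $k$ matter. For each one we must maximize

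$$\frac{q_t\cdot Va-2^k\,\xi_t\cdot a}{u(a)}.$$

The denominator is positive, so one linear query tests whether the maximum exceeds a given number. Bisection finds a maximizer to within $\delta/2$. By the Lipschitz bound, a short approximation of $\xi_t$ changes each score by at most $\delta/4$, so poly random bits suffice. Each $q_t$ is a sum of at most $T$ short vectors. Hence the routine runs in poly time.

*The targets are interior.* Suppose $\|y-\mathbf 1\|_1\le1/2$. Write any $v\in D(E^+)$ as $V^\top\alpha$. Then $\|\alpha\|_\infty\le2$ and $\alpha\cdot\mathbf 1=v\cdot z=1$, so

$$v\cdot V^{-1}y=1+\alpha\cdot(y-\mathbf 1)\ge0.$$

Since $z$ is interior to $\operatorname{cone}E^+$, the set $D(E^+)$ generates the dual cone. Hence $V^{-1}y\in\operatorname{cone}E^+$. After scaling by $m+1/4$, this shows that $\operatorname{conv}\{\hat a:a\in E^+\}$ contains every vector of coordinate sum one within $\ell_1$ distance $1/(5m)$ of some $d_i$.

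Fix $i$. Write $d=d_i$, $\sigma=\sigma_i$, and

$$S^\pm(q,\xi)=\max_{a\in E^\pm}\sigma(q,\xi,a).$$

Adding a multiple of $\mathbf 1$ to $q$ changes no score, so consider $q\perp\mathbf 1$. Starting from $d$, move mass $1/(10m)$ from a smallest coordinate of $q$ to a largest one. The result stays in the convex hull above, so

$$S^+(q,\xi)\ge\frac{\|q\|_\infty}{10m}-K-3.$$

On the other hand, $S^+(0,\xi)\le K$. Therefore $\Phi_i(E^+)\in[-K-3,K]$, which proves the stated range of $\Phi(E^+)$. The infimum is attained at some $q^\circ$ with $\|q^\circ\|_\infty\le10mR$.

By monotonicity of each summand, the hypothesis gives $\Phi_i(E^-)\ge\Phi_i(E^+)-\delta$. This is finite, so $d\in\operatorname{conv}\{\hat a:a\in E^-\}$. Otherwise a separating direction would drive the infimum to $-\infty$.

*The samples have mean close to $d$.* Put $g_t=\hat a_t-d$, so that $\|g_t\|_2^2\le2$. The membership just proved gives $S^-\ge-K-3$ everywhere. By (1) and (3), $q_t\cdot g_t\ge-R-\delta$. Expanding the update yields

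$$\|q_{T+1}\|_2^2\le T\big(2\delta(R+\delta)+2\delta^2\big)\le4\delta RT.$$

Since $\sum_tg_t=-q_{T+1}/\delta$,

$$\Big\|\frac1T\sum_t\hat a_t-d\Big\|_1\le\sqrt{\frac{4mR}{\delta T}}\le\sqrt\delta\le\varepsilon. \tag{4}$$

*Most samples lie in $E^-$.* Expanding $\|q_{t+1}-q^\circ\|_2^2$ and summing gives

$$\frac1T\sum_t(q_t-q^\circ)\cdot g_t\le\frac{\|q^\circ\|_2^2}{2\delta T}+\delta\le2\delta.$$

The vector $\xi_t$ is independent of $q_t$. Hence (1) implies

$$\mathbb E\,\sigma(q_t,\xi_t,a_t)\ge\Phi_i(E^-)-\delta\ge\Phi_i(E^+)-2\delta.$$

Combining these two estimates,

$$\frac1T\sum_t\mathbb E\big[S^+(q^\circ,\xi_t)-\sigma(q^\circ,\xi_t,a_t)\big]\le4\delta.$$

We also have

$$\mathbb E\big[S^+(q^\circ,\xi_t)-S^-(q^\circ,\xi_t)\big]\le\Phi_i(E^+)-\Phi_i(E^-)\le\delta.$$

Both bracketed quantities are nonnegative. Put $\gamma=\varepsilon/C$. If both are at most $\gamma$ and $a_t\notin E^-$, then two distinct vectors of $E^+$ come within $\gamma$ of $S^+(q^\circ,\xi_t)$. Lemma 9 applies because $q^\circ$ and $E^+$ are fixed. Together with Markov's inequality, it gives

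$$\frac1T\sum_t\Pr[a_t\notin E^-]\le\frac{5\delta}{\gamma}+C\gamma=2\varepsilon. \tag{5}$$

*The surviving samples surround $z$.* Let $y_i=\frac1T\sum_{t:\,a_t\in E^-}\hat a_t$, taken over the run for target $i$. By (4) and (5), $\mathbb E\|y_i-d_i\|_1\le3\varepsilon$. So with probability at least $1/2$,

$$\|y_i-d_i\|_1\le6m\varepsilon=\frac1{5m^2}\qquad\text{for all }i.$$

Assume this event holds and that $\mathbf 1\notin\operatorname{cone}\{y_0,\dots,y_n\}$. Then some $p$ with $\|p\|_\infty=1$ satisfies $p\cdot\mathbf 1<0$ and $p\cdot y_i\ge0$ for all $i$. Some coordinate has $p_i\le-1/m$. For that $i$,

$$p\cdot y_i\le p\cdot d_i+\frac1{5m^2}<-\frac1{m(4m+1)}+\frac1{5m^2}\le0,$$

a contradiction.

Applying $V^{-1}$ gives $z\in\operatorname{cone}(X\cap E^-)$. All zeroth coordinates equal one, so the combination is convex. ■

## Appendix B. Supplement to Section 5

**Proof of Lemma 12.** Shortness follows from (T1). Let $y=(y_0,y')$ be a nonzero integer vector with $\|y\|_\infty\le H$. Then $y\cdot z$ is a polynomial in $\omega$ whose integer coefficients have absolute value at most $1/(4\omega)$. Its first nonzero term determines its sign. By (T1), this is the sign of the first nonzero entry of

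$$(y_0,\ y'\cdot c,\ y_1,\dots,y_n). \tag{6}$$

Any fewer than $m$ vectors of $U$ are orthogonal to such a $y$, so $z$ is generic.

Also $c_i'\ne0$ and $\|c'\|_1<1$. Hence the zero row and the box rows with normals $\operatorname{sign}(c_i')e_i$ form a basis.

Now suppose $\nu_B=0$, so that $t_B=F(x_B)\ge0$. Write

$$(1,0)=\sum_{j\in B}\mu_j\bar a_j,\qquad (0,c)=\sum_{j\in B}\pi_j\bar a_j.$$

By Cramer's rule, each coefficient functional of the basis is a positive multiple of an integer vector $y$ as above. Since $\lambda_j>0$, (6) shows that $\mu_j\ge0$, and that $\pi_j\ge0$ whenever $\mu_j=0$.

If $t_B>0$, then $\sum_j\mu_ja_j=0$ and $\sum_j\mu_jb_j=-t_B<0$. This is a Farkas certificate.

If $t_B=0$, then $x_B\in P$ and all rows of $B$ are tight at $x_B$. Their normals span $\mathbb R^n$, so $x_B$ is extreme. Take the least $\theta\ge0$ with $\pi+\theta\mu\ge0$. These multipliers express $c$ as a nonnegative combination of tight normals, and so form an optimal dual solution. ■

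**Proof of Lemma 13.** The function $G$ is $2n\Delta$-Lipschitz in $\ell_\infty$. Since $\operatorname{val}(B)=t_B-c'\cdot x_B$,

$$\nu_B=G(x_B)-G(x^*)+\operatorname{gap}(B).$$

For $j\in B$ we have

$$a_j\cdot(x_B-x^*)-(t_B-F(x^*))=s_j\in[0,\kappa_0\operatorname{gap}(B)].$$

Inverting this system gives $\|x_B-x^*\|_\infty\le\kappa_0^2\operatorname{gap}(B)$. The first claim follows with $\kappa=2n\Delta\kappa_0^2+1$.

For any $x$, the numbers $F(x)-(a_j\cdot x-b_j)$, $j\in B^*$, are nonnegative. Their average under the weights of $B^*$ is $G(x)-G(x^*)$. The same inversion gives

$$\|x-x^*\|_\infty\le\kappa\,(G(x)-G(x^*)).$$

Now consider

$$h(y)=\frac{G(x_B+\nu_By)-G(x_B)}{\nu_B}.$$

This function is convex and $2n\Delta$-Lipschitz, vanishes at $0$, and has its minimizer in $[-\kappa,\kappa]^n$. Apply (T4) on $[-\kappa-1,\kappa+1]^n$ with error $2^{-L}/\kappa$, and return $\bar x=x_B+\nu_By$. Each approximate value requested by (T4) is obtained from one exact evaluation by bisection. The number of steps is therefore $\mathrm{poly}(n,\Delta,L)$. ■

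**Proof of Lemma 14.** Choose $N=\mathrm{poly}$ and $Q=2^{\mathrm{poly}}$ so that, on any admissible set with a frame for it, either routine makes at most $N$ linear queries, each of $\ell_\infty$ norm at most $Q$. Put

$$W=4(2n\Delta Q+1),\qquad \Gamma=4W^N,\qquad \rho_i=\rho W^{-i}.$$

For the $i$th query $(g_0,g)$, evaluate $F$ at $\bar x+\rho_ig$ and record the returned row $j$. This row maximizes

$$a_j\cdot(\bar x-x^*)+\rho_i\,g\cdot a_j-s_j.$$

For every row, the first term has absolute value at most $\rho/\Gamma\le\rho_i/4$. So every row $l$ with $s_l\le\rho_i/4$ satisfies

$$\rho_i\,g\cdot a_j-s_j\ge\rho_i\,g\cdot a_l-\tfrac34\rho_i.$$

There are two consequences. First, $s_j\ge0$ and integrality give $g\cdot a_j\ge g\cdot a_l$. Second, taking $l\in B^*$ gives

$$s_j\le(2n\Delta Q+1)\rho_i=\rho_{i-1}/4.$$

Answer the query with the best lift among all rows recorded so far. Let $E'$ be the union of $E(\rho/\Gamma)$ and all lifts recorded during the run. Rows recorded after query $i$ have slack at most $\rho_i/4$, as do the rows defining $E(\rho/\Gamma)$. Hence answer $i$ is optimal over $E'$. Also $E'\subseteq E(\rho)$.

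This argument applies to every initial segment of the run. By induction, the routine therefore obeys the bounds $N$ and $Q$. ■

**Proof of Theorem 15.** The sets on which the routines run decrease over time, so $V$ is always a frame for the current level.

Condition on the history through Step 3 of a round, and write $E^+=E(\rho/\Gamma)$. Call the round *regular* if $V$ is balanced for $E^+$. An *epoch* is a maximal sequence of consecutive rounds that use the same frame in Step 4. By Lemma 8 there are at most $\Lambda+1$ epochs.

An irregular round is the last of its epoch. Indeed, the next call to Balance uses a set $E'\subseteq E^+$. Then $D(E')\supseteq D(E^+)$, so that call changes $V$.

In a regular round, define

$$\tau=\min\{\tau'\in[0,\rho/\Gamma]:\ \Phi(E(\tau'))\ge\Phi(E^+)-\delta\},$$

using the current frame. The minimum exists because there are finitely many slacks. Call the round *successful* if the algorithm stops after it, or if the next round samples at a level below $\tau$. We claim that this has conditional probability at least $1/2$.

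If $\tau>\rho/\Gamma^2$, success follows from Step 1.

Otherwise put $E^-=E(\tau)$. By Lemma 14, Step 4 runs on a set between $E^-$ and $E^+$, so (1) holds. By Thm. 10, with probability at least $1/2$ we have $z\in\operatorname{conv}(X\cap E^-)$. A row attaining $F$ has the least right-hand side among rows with its normal, so the corresponding sampled rows have slack at most $\tau$. Step 5 then returns a basis with $\operatorname{gap}(B)\le\tau$.

If this gap is zero, then $\nu_B=0$ and the algorithm stops. If it is positive, the next sampling level is at most

$$\frac{\nu_B}{\kappa\Gamma}\le\frac{\tau}{\Gamma}<\tau.$$

This proves the claim.

Within an epoch, $\Phi(E^+)$ never increases, and it drops by more than $\delta$ after each successful round. In regular rounds it lies in an interval of length $mR$. So an epoch has at most $mR/\delta+1$ successful rounds. The expected total number of regular rounds is therefore at most $2(\Lambda+1)(mR/\delta+1)$. Adding at most $\Lambda+1$ irregular rounds proves the theorem. ■

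**Proof of Theorem 3.** Run Algorithm 2 for twice the number of rounds in Thm. 15, rounded up, and restart if it has not stopped. Each attempt succeeds with probability at least $1/2$. Lemma 12 converts its output into the required answer.

It remains to bound the cost of a round. Let $\nu_k$ and $\rho_k$ be the values used in round $k$. For some $l\le k$,

$$\rho_k=\frac{\nu_l}{\kappa\,\Gamma^{2(k-l)}}.$$

The gap never increases, so Lemma 13 gives $\nu_k\le\kappa\nu_l$. Hence $\nu_k/\rho_k\le\kappa^2\Gamma^{2k}$, and Step 2 needs only $L=\mathrm{poly}$. The other steps are polynomial by Lemma 8, Thm. 10 and (T2).

Encoding lengths do not compound between rounds. Each $x_B$ and $\nu_B$ is computed afresh from at most $m+1$ input rows. Each $\rho_k$ has the form above. Every evaluation point is $x_B$ plus short vectors multiplied by $\nu_B$ and $\rho_k$. All data inside Balance and Sample are short. ■

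**Lemma 18 (Explicit side constraints)** *Thm. 3 remains valid after adding $k$ explicit rows with $L$-bit integer coefficients and arbitrary right-hand sides. The expected number of steps is then $\mathrm{poly}(n,\Delta,k,L)$.*

**Proof** Introduce vectors $x^{(1)},\dots,x^{(L)}$, with $x^{(0)}=x$ and the equations $x^{(l+1)}=2x^{(l)}$. Binary expansion rewrites each added row with coefficients $0,\pm1$. Keep the original box as explicit rows, and use $2^LM+1$ as the new box bound, which is never attained at a feasible point.

All coefficients now have absolute value at most $\max\{2,\Delta\}$. A most violated row is found by comparing the oracle's answer with the explicit rows. Apply Thm. 3. Substituting $x^{(l)}=2^lx$ in its certificate gives a certificate for the original program. ■

**Proof of Theorem 4.** At stage $k$ we maintain a representation of $x$ as a convex combination of affinely independent points of $P$. Each point comes with $k$ linearly independent rows that are tight at it. At stage $0$ the only point is $x$.

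Let $k<n$ and let $y$ be a current point. Choose a nonzero integer vector $d$, with entries bounded by $H$, orthogonal to its $k$ normals. Use Lemma 18 to solve

$$\max\{t:\ x'\in P,\ x'-td=y\}.$$

We use the outer box bound $2M+1$, which is never attained. The dual multipliers $\pi_j$ of the rows of $P$ satisfy $\sum_j\pi_j\,a_j\cdot d=1$. They therefore identify a row that is tight at the endpoint and has $a_j\cdot d>0$. It is independent of the previous $k$ rows.

Do the same for $-d$. The point $y$ is a convex combination of the two endpoints, and each endpoint has $k+1$ independent tight rows. Replace every current point in this way. Then restore affine independence by Carathéodory reduction, using Gaussian elimination. At stage $n$ all points are extreme. We have solved $O(n^2)$ linear programs.

For encoding lengths, a stage-$k$ point has the form $x+\sum_{i\le k}t_id^i$ with short directions $d^i$. Its $k$ tight rows give a nonsingular triangular system for the $t_i$, so its encoding length is polynomial. After each reduction, the weights are the unique barycentric coordinates of $x$ in the remaining points. Their encoding lengths are therefore polynomial as well. ■

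## Appendix C. Supplement to Section 6

**Proof of Theorem 16.** Take $M=1$ and consider

$$\max\{x([n])-2t:\ x(S)-t\le b_S\ \ \forall S\subseteq[n]\}.$$

The adversary maintains a nonempty open set $\Omega\subseteq(-1,1)^{n+1}$ and a family of *revealed* sets $S$, whose values $b_S$ are fixed. Each $(\pi,\theta)\in\Omega$ defines an instance by setting $b_S=\pi(S)-\theta$ for every unrevealed $S$. The invariant is that, for every $(\pi,\theta)\in\Omega$:

- all previous answers are correct for this instance;
- $b_S>\pi(S)-\theta$ for every revealed $S$.

Given a query $(x,t)$, the violations of unrevealed rows are distinct nonconstant affine functions of $(\pi,\theta)$. The violations of revealed rows are constants. Choose a point of $\Omega$ at which the former differ from one another, from these constants, and from zero.

Compare all violations and zero at that point. If a constant is largest, return the corresponding revealed row, or report feasibility if the largest value is zero. Shrink $\Omega$ to a neighbourhood on which this answer stays correct.

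Otherwise a unique unrevealed row $S$ is most violated. Reveal it with a rational $b_S$ slightly larger than $\pi(S)-\theta$, so that it remains strictly most violated. Shrink $\Omega$ so that this property and $b_S>\pi(S)-\theta$ both persist. Earlier answers stay correct, since we have only relaxed a row that was never returned.

After fewer than $2^{n-1}$ calls, some complementary pair of sets is still unrevealed. The sum of its two rows is

$$x([n])-2t\le\pi([n])-2\theta.$$

The point $(\pi,\theta)$ is feasible, so the optimal value is $\pi([n])-2\theta$. This is not constant on the rational points of $\Omega$. Hence the algorithm errs on some consistent instance. ■

**Proof of Theorem 17.** Put $W=32N^2$. Draw $\zeta_1,\dots,\zeta_N$ independently and uniformly from $[4N]$, and set

$$h_j=1-\sum_{i\le j}\zeta_iW^{-i}.$$

Then $1>h_1>\dots>h_N>0$ and

$$h_j-h_N\le\frac{W^{-j}}{4N}.$$

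In both settings we take $M=1$ and maximize a variable $t$.

- In (a), row $j$ is $(N+1-j)\,t\le(N+1-j)\,h_j$. Ties go to the least index.
- In (b), list the subsets of $[n]$ as $S_1,\dots,S_N$. Row $j$ is $t+x(S_j)\le h_j$, and we add the rows $\pm x_i\le0$. If $x\ne0$, the oracle returns one of these added rows by a fixed rule. Otherwise it returns the violated row of least index.

The optimal value is $h_N$ in both cases.

We claim that a query with $|t-h_j|\ge W^{-j}/2$ has the same answer if rows $j+1,\dots,N$ are removed. In (b) we may assume $x=0$. If $t\le h_j-W^{-j}/2$, all rows hold. If $t\ge h_j+W^{-j}/2$, row $j$ is violated, which settles (b). In (a), every $l>j$ satisfies

$$(N+1-l)(t-h_l)\le(N-j)(t-h_j)+\frac{W^{-j}}4<(N+1-j)(t-h_j).$$

This proves the claim.

Fix the algorithm's coins and pad its run to exactly $N-1$ calls. Consider a reference run in which call $j$ is answered with rows $j+1,\dots,N$ removed. Let $t_j$ be its $j$th queried value of $t$, and let $t_N$ be its output.

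Each $t_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. Given these, at most one value of $\zeta_j$ yields $|t_j-h_j|<W^{-j}/2$. So with probability at least $3/4$, this happens for no $j\le N$. In that case the actual run equals the reference run, and its output differs from $h_N$. ■
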